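# Convex Semi-Infinite Programming: Shadow Prices and the Splitting of Immobile Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Semi-Infinite Programming (SIP) problems with a convex differentiable objective function, a nonempty bounded optimal set, and a constraint $f(x,t)\le 0$ that is affine in $x$ and analytic in $t$ on a compact interval. When the Slater condition fails, the Explicit Optimality Criterion of Kostyukova and Tchemisova attaches multipliers to the $t$-derivatives of $f$ at the immobile points. We ask what these multipliers measure. Relaxing the constraint to $f\le\varepsilon$ may change the optimal value by a fractional power of $\varepsilon$. Assuming that some optimal solution has no additional degeneracy at the immobile points, we express the coefficient of this power by a minimax formula in the multipliers. For linear objective functions we find the leading term without that assumption. If there is one immobile point, of order $q$, and the feasible set has the largest possible codimension $(q+1)/2$, the minimax formula becomes explicit, with the constant $2/\sin(\pi/(q+1))$. If in addition the highest multiplier cannot vanish, the point splits into exactly $(q+1)/2$ active points whose limiting positions come from a Butterworth polynomial. The results are compared with known sensitivity theorems.

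**Key words:** semi-infinite programming, immobility order, the Slater condition, Lagrange multipliers, optimal value function

## 1 Introduction

Semi-Infinite Programming (SIP) studies optimization problems with finitely many variables and infinitely many constraints (see the survey [6]). As elsewhere in convex programming, a Lagrange multiplier plays two roles in it. It certifies optimality, and it is a shadow price: it gives the rate at which the optimal value falls when a constraint is relaxed. Under the Slater condition both roles are well understood [4].

Kostyukova, Tchemisova and Yermalinskaya [8] approached problems without the Slater condition through *immobile points*. These are the indices $t$ at which the constraint function $f(x,t)$ vanishes, together with a certain number of its $t$-derivatives, for all feasible $x$. For constraints affine in $x$, Kostyukova and Tchemisova [7, Theorem 3.6] deduced an Explicit Optimality Criterion in which these derivatives receive multipliers of arbitrary sign.

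The new multipliers certify optimality, but it is not clear that they are prices of anything. The relaxation $f(x,t)\le\varepsilon$ changes no derivative of positive order, and it destroys all immobile points. Our purpose is to find what the multipliers measure and what becomes of an immobile point under this relaxation.

The answer is simplest when there is one immobile point $t_1$, of order $q$, and the feasible set has the largest possible codimension $(q+1)/2$. Let the optimal set be nonempty and bounded, and suppose that the maximum $a^*$ of $|f^{(q+1)}(x,t_1)|/(q+1)!$ on it is positive. Let $\lambda^*$ be the multiplier of $f^{(q)}$ of least modulus. We prove that the relaxed optimal value is

$$v(\varepsilon)=v(0)-\frac{2\,q!\,|\lambda^*|}{\sin\frac{\pi}{q+1}}\,(a^*)^{\frac q{q+1}}\,\varepsilon^{\frac1{q+1}}+o\big(\varepsilon^{\frac1{q+1}}\big). \tag{1.1}$$

If $\lambda^*\ne0$, then $t_1$ splits into $(q+1)/2$ active points. Up to scale and reflection, their limiting configuration depends only on $q$. Moreover, $q!\lambda^*$ is the limit of the $q$-th moment of their classical multipliers. For several immobile points, the constant in (1.1) is replaced by the value of an extremal problem for nonnegative polynomials.

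Section 2 recalls the notions from [7, 8] and compares the relaxed constraint with a polynomial model. In Section 3 we find the limit of this model, obtain the asymptotics of $v$ for convex and for linear objective functions, and then treat the case of one immobile point. Section 4 compares the results with earlier work, and Section 5 discusses their scope.

## 2 Immobile Points, Multipliers and the Relaxed Problem

For $\varepsilon\ge0$ consider the problem

$$c(x)\longrightarrow\min,\qquad\text{s.t. } f(x,t)\le\varepsilon,\quad t\in T=[t_*,t^*]. \tag{2.1}$$

Here $x\in\mathbb R^n$, the function $c$ is convex and differentiable, and $f$ is affine in $x$ with coefficients analytic near $T$. Denote the feasible set by $X_\varepsilon$ and the optimal value by $v(\varepsilon)$. For $\varepsilon=0$ denote the feasible set by $X$ and the optimal set by $X^*$.

We put $g=-f$ and $f^{(s)}=\partial^sf/\partial t^s$; at $t^*$ derivatives are taken in the inward direction. The gradients $\nabla_xf^{(s)}(t)$ do not depend on $x$. The linear part of $g$ is $G(d,t)=-\nabla_xf(t)\cdot d$. The relative interior is denoted by $\operatorname{ri}$.

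**Assumption 2.1** *The set $X^*$ is nonempty and bounded, and $f(x,\cdot)\not\equiv0$ for some $x\in X$.*

This is assumed throughout. The convex function $\max\{c(x)-v(0),\max_tf(x,t)\}$ then has compact level sets. Hence (2.1) has optimal solutions, they stay bounded as $\varepsilon\to0$, and their limit points lie in $X^*$.

**Definition 2.1** ([7, 8]) *The immobility order $q(t)$ of $t\in T$ is the largest integer $q\ge-1$ such that $f^{(s)}(x,t)=0$ for all $x\in X$ and $0\le s\le q$. The point $t$ is immobile if $q(t)\ge0$.*

The following construction will be applied to $Z=X$ and, in Section 3.3, to $Z=X^*$. Let $Z\subset X$ be convex, with $g(x,\cdot)\not\equiv0$ for some $x\in Z$, and fix $\bar x\in\operatorname{ri}Z$. For each $x\in Z$ the point $\bar x$ is a proper convex combination of $x$ and a point of $Z$. Therefore

$$0\le g(x,t)\le C_x\,g(\bar x,t),\qquad t\in T. \tag{2.2}$$

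Thus all functions $g(x,\cdot)$ with $x\in\operatorname{ri}Z$ have the same finitely many zeros $t_j$, $j\in J$, with the same multiplicities $m_j$. For $Z=X$ these zeros are the immobile points, and $m_j=q(t_j)+1$.

Near $t_j$ write $t=t_j+\tau$, or $t=t_j-\tau$ if $t_j=t^*$. Put $I_j=[0,\infty)$ if $t_j$ is an end point of $T$. Otherwise put $I_j=\mathbb R$; in this case $m_j$ is even. Taylor's formula gives

$$g(x,t)=\sum_{s<m_j}u_{js}(x)\tau^s+r_j(x,\tau)\tau^{m_j},\qquad a_j(x):=r_j(x,0). \tag{2.3}$$

Let $u(x)$ be the tuple of polynomials $\sum_su_{js}(x)\tau^s$, $j\in J$. By (2.2), $u=0$ and $a=(a_j)\ge0$ on $Z$, and $a>0$ on $\operatorname{ri}Z$. Let $U$ be the linear part of the affine map $u$, and let $L=u(\mathbb R^n)=U\mathbb R^n$. For $a>0$ define

$$P_\varepsilon(a)=\{p\in L:\ \varepsilon+p_j(\tau)+a_j\tau^{m_j}\ge0,\ \ \tau\in I_j,\ j\in J\}. \tag{2.4}$$

These sets are closed and convex, contain $0$, and increase with $\varepsilon$ and $a$. Also $P_\varepsilon(Ca)\subset CP_\varepsilon(a)$ for $C\ge1$.

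**Lemma 2.1** *Let $0<\theta<1$.*

1. *Let $x_\varepsilon\in X_\varepsilon$ tend to $x^0\in Z$ along a sequence $\varepsilon\to0$. Let $x^+\in Z$ satisfy $a(x^+)>0$, and put $x^\theta=(1-\theta)x^0+\theta x^+$. Then $(1-\theta)u(x_\varepsilon)\in P_\varepsilon(a(x^\theta))$ for small $\varepsilon$.*
2. *Let $x\in Z$ and $a(x)>0$. There is $\delta>0$ with the following property. If $\varepsilon\ge0$, $|y-x|\le\delta$ and $u(y)\in(1-\theta)P_\varepsilon(a(x))$, then $g(y,t)\ge-\varepsilon$ for all $t\in T$ within distance $\delta$ of some $t_j$.*
3. *If $Ud\in P_0(a(\bar x))$, then $\bar x+\eta d\in X$ for small $\eta>0$.*

*Proof.* We have $a_j(x^\theta)>(1-\theta)a_j(x^0)\ge0$. Hence $(1-\theta)r_j(x_\varepsilon,\tau)\le a_j(x^\theta)$ for small $\varepsilon$ and for $\tau$ in a fixed neighbourhood of $0$. There the inequality required in (2.4) follows from $g(x_\varepsilon,t)\ge-\varepsilon$. Outside this neighbourhood it follows from $u(x_\varepsilon)\to0$. This proves 1.

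For 2, choose $\delta$ so that $r_j(y,\tau)\ge(1-\theta)a_j(x)$ whenever $|y-x|\le\delta$ and $|\tau|\le\delta$, and use (2.3). Statement 3 follows from 2 with $\varepsilon=0$, because $g(\bar x,\cdot)>0$ away from the points $t_j$. ∎

For $Z=X$, statement 3 and the vanishing of $u$ on $X$ show that $\dim L=n-\dim X$ and

$$P_0(a)=\{0\}\quad\text{for all }a>0. \tag{2.5}$$

The next assumption is used only in Sections 3.2 and 3.4, where $Z=X$.

**Assumption 2.2** *There are immobile points, and some $x\in X^*$ satisfies $f^{(q(t_j)+1)}(x,t_j)\ne0$ at all of them.*

Under this assumption $a>0$ on $\operatorname{ri}X^*$. All $x\in\operatorname{ri}X^*$ have the same finite set $A$ of active points that are not immobile. They also have the same gradient $\nabla c$, since $c$ is convex and constant on $X^*$.

Let $\Lambda$ be the set of vectors $\lambda=(\lambda_{js})$ for which there exist $\mu_t\ge0$ with

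$$\nabla c+\sum_{j\in J}\sum_{s=0}^{q(t_j)}\lambda_{js}\nabla_xf^{(s)}(t_j)+\sum_{t\in A}\mu_t\nabla_xf(t)=0. \tag{2.6}$$

This is the equation of the Explicit Optimality Criterion [7, (3.21)]. The terms of order $q(t_j)+1$ are absent by complementarity, and we allow all multipliers to be zero. For $p\in L$ put $\langle\lambda,p\rangle=\sum_{j,s}s!\,\lambda_{js}p_{js}$. Then (2.6) reads

$$\nabla c\cdot d=\langle\lambda,Ud\rangle+\sum_{t\in A}\mu_tG(d,t),\qquad d\in\mathbb R^n. \tag{2.7}$$

## 3 Asymptotics of the Optimal Value

### 3.1 The limit system

In this subsection we use only the data $J,m_j,I_j,L$ and property (2.5). We show that the sets $P_\varepsilon(a)$ have a limit when each coefficient is measured in a suitable power of $\varepsilon$.

**Definition 3.1** *A weight is an array $w=(w_{js})$, $j\in J$, $0\le s\le m_j$, in which each sequence $s\mapsto w_{js}$ is convex and strictly decreasing, with $w_{j0}\le1$ and $w_{jm_j}=0$. An edge of $j$ is a maximal block of consecutive indices $s$ on which this sequence is affine. The ends of the edges are called vertices.*

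Given $w$, let $D_\varepsilon$ multiply each coefficient $p_{js}$ by $\varepsilon^{w_{js}}$. Consider the nested subspaces

$$L_\beta=\{p\in L:\ p_{js}=0\text{ whenever }w_{js}>\beta\}.$$

Choose a basis $(p^i)$ of $L$ that contains a basis of every $L_\beta$. Let $\beta_i$ be the least $\beta$ with $p^i\in L_\beta$, and obtain $\tilde p^i$ from $p^i$ by deleting the coefficients of weight less than $\beta_i$. The vectors $\tilde p^i$ are linearly independent, and $\varepsilon^{\beta_i}D_\varepsilon^{-1}p^i\to\tilde p^i$. So the subspaces $D_\varepsilon^{-1}L$ converge to $L^w=\operatorname{span}\{\tilde p^i\}$, which is invariant under every $D_\theta$.

If $L\ne\{0\}$, define

$$\gamma=\min_i\beta_i,\qquad \Gamma\Big(\sum_iy_i\tilde p^i\Big)=\sum_{\beta_i=\gamma}y_ip^i.$$

Expanding $p_\varepsilon\in L$ in the basis $(\varepsilon^{\beta_i}p^i)$, we see that

$$D_\varepsilon^{-1}p_\varepsilon\to\xi\quad\text{implies}\quad\varepsilon^{-\gamma}p_\varepsilon\to\Gamma\xi. \tag{3.1}$$

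Given $a>0$, complete $\xi\in L^w$ to an array $\hat\xi$ as follows: append $\hat\xi_{jm_j}=a_j$, add $1$ to $\xi_{j0}$ if $w_{j0}=1$, and leave the other entries unchanged. The *limit system* consists of the inequalities

$$\sum_{s\in E}\hat\xi_{js}\tau^s\ge0,\qquad \tau\in I_j,\quad E\text{ an edge of }j,\quad j\in J. \tag{3.2}$$

Let $B(a)\subset L^w$ be its solution set. A solution is *strict* if $\hat\xi_{js}>0$ at all vertices and the inequalities (3.2) are strict for $\tau\ne0$. If a strict solution exists, all vertices of each $j$ with $I_j=\mathbb R$ are even.

**Definition 3.2** *A weight is regular if $B(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, is bounded and contains a strict solution.*

For a regular weight every $B(a)$ has these two properties. Indeed, $B(a)\subset CB(\mathbf 1)$ for large $C$, and a small positive multiple of a strict solution for $\mathbf 1$ is strict for $a$.

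**I. Convergence.** Let $w$ be any weight, let $p_\varepsilon\in L$, and suppose $D_\varepsilon^{-1}p_\varepsilon\to\xi$. The $j$-th polynomial in (2.4) is

$$Q_\varepsilon(\tau)=\sum_{s=0}^{m_j}\big(\hat\xi_{js}+o(1)\big)\varepsilon^{w_{js}}\tau^s.$$

Take any points $\tau_\varepsilon\in I_j\setminus\{0\}$ and put $N_\varepsilon=\max_s\varepsilon^{w_{js}}|\tau_\varepsilon|^s$. On an edge of slope $-\alpha$, the ratio of consecutive terms in this maximum is $|\tau_\varepsilon|/\varepsilon^\alpha$. After passing to a subsequence, one of two cases occurs.

- For some edge, $\tau_\varepsilon/\varepsilon^\alpha$ has a finite limit $y\ne0$. Then $Q_\varepsilon(\tau_\varepsilon)/N_\varepsilon$ tends to a positive multiple of the value at $y$ of the polynomial (3.2) of that edge.
- Every ratio tends to $0$ or $\infty$. Then the term of a single vertex $s$ dominates the others. If $\xi$ is strict, $Q_\varepsilon(\tau_\varepsilon)/N_\varepsilon\to\hat\xi_{js}>0$.

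The first case, with $\tau_\varepsilon=\varepsilon^\alpha y$, shows that $p_\varepsilon\in P_\varepsilon(a)$ implies $\xi\in B(a)$. Conversely, let $\xi$ be strict. Both limits are then positive, and $Q_\varepsilon(0)>0$ for small $\varepsilon$. So $p_\varepsilon\in P_\varepsilon(a)$ for small $\varepsilon$.

If $B(a)$ contains a strict solution, strict solutions are dense in it by convexity. Hence $D_\varepsilon^{-1}P_\varepsilon(a)\to B(a)$ in the sense of Painlevé and Kuratowski. If $B(a)$ is also bounded, the sets $D_\varepsilon^{-1}P_\varepsilon(a)$ are uniformly bounded for small $\varepsilon$, because they are convex and contain $0$. The convergence then holds in the Hausdorff metric.

**II. Uniqueness.** Let $K_{js}(\varepsilon)$ be the supremum, over $p\in P_\varepsilon(\mathbf 1)$, of the modulus of the coefficient of $\tau^s$ in $\varepsilon+p_j+\tau^{m_j}$. For a regular weight, step I gives $K_{js}=O(\varepsilon^{w_{js}})$, and this order is exact at the vertices.

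If $w'$ is another regular weight, it follows that $w'\le w$ at the vertices of $w$. Since $w'$ is convex, $w'\le w$ everywhere. By symmetry $w'=w$.

**III. Existence.** The closed convex sets $P_\varepsilon(\mathbf 1)$ decrease to $\{0\}$, so their diameters tend to zero. The functions $K_{js}$ are semialgebraic. By Puiseux's theorem [3], each is either equivalent to a positive multiple of $\varepsilon^{n_{js}}$ with $n_{js}$ rational, or vanishes near $0$; in the latter case put $n_{js}=\infty$.

We have $n_{j0}\le1$, $n_{jm_j}=0$, and $n_{js}>0$ for $s<m_j$. So the greatest convex minorants of the sequences $s\mapsto n_{js}$ form a rational weight $w$. For this weight the sets $D_\varepsilon^{-1}P_\varepsilon(\mathbf 1)$ are uniformly bounded.

At a vertex we have $w_{js}=n_{js}$. By step I, some point of $B(\mathbf 1)$ therefore has $\hat\xi_{js}\ne0$. This entry is the lowest or the highest coefficient of a polynomial that is nonnegative on $I_j$. Hence it is positive, and $s$ is even if $I_j=\mathbb R$. It follows that all vertex entries are nonnegative on $B(\mathbf 1)$. Averaging, we obtain $\xi\in B(\mathbf 1)$ with all vertex entries positive.

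Let $e(\tau)$ be the polynomial of $\xi$ on an edge of slope $-\alpha$, and let $0<\theta<1$. The corresponding polynomial of $D_\theta\xi$ is a positive multiple of $e(\theta^{-\alpha}\tau)$ plus a nonnegative constant. For all but finitely many $\theta$, the polynomials $e(\tau)$ and $e(\theta^{-\alpha}\tau)$ have no common nonzero root. Choosing $\theta$ in this way for all edges, we find that $(\xi+D_\theta\xi)/2$ is strict. By step I, $B(\mathbf 1)$ is the limit of uniformly bounded sets, so $w$ is regular.

Steps I–III give the following result.

**Theorem 3.1** *If (2.5) holds, there is exactly one regular weight, and it is rational. For this weight and every $a>0$, the sets $D_\varepsilon^{-1}P_\varepsilon(a)$ converge to the compact set $B(a)$ in the Hausdorff metric as $\varepsilon\to0$.*

From now on $w$ is the regular weight. By uniqueness, a guessed weight can be confirmed by checking Definition 3.2.

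### 3.2 Shadow price formula for convex objective functions

Let $Z=X$ and let Assumption 2.2 hold. For $p\in L$ consider the linear program

$$\varphi(p)=\min\{\nabla c\cdot d:\ Ud=p,\ \ G(d,t)\ge0,\ t\in A\}. \tag{3.3}$$

It is feasible, since for $x\in\operatorname{ri}X^*$ we have $U(\bar x-x)=0$ and $G(\bar x-x,t)>0$ on $A$.

**I. Feasible points.** Let $x\in\operatorname{ri}X^*$ and $0<\theta<1$. Suppose that $\eta_\varepsilon\downarrow0$, that $d_\varepsilon\to d$ with $G(d,\cdot)\ge0$ on $A$, and that $\eta_\varepsilon Ud_\varepsilon\in P_\varepsilon(a(x))$. We claim that for small $\varepsilon$

$$y_\varepsilon=x+\eta_\varepsilon\big((1-\theta)d_\varepsilon+\theta(\bar x-x)\big)\in X_\varepsilon. \tag{3.4}$$

Near the immobile points the constraint holds by Lemma 2.1(2). On a fixed neighbourhood of $A$ we have $G(y_\varepsilon-x,t)>0$. On the rest of $T$ the function $g(x,\cdot)$ is bounded away from zero. This proves the claim.

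If $Ud_\varepsilon=0$, the same argument gives $y_\varepsilon\in X$. Since $x$ is optimal and $\theta$ is arbitrary, $\varphi(0)=0$. By (2.7) and linear programming duality, $\Lambda\ne\emptyset$, the minimum in (3.3) is attained, and

$$\varphi(p)=\max_{\lambda\in\Lambda}\langle\lambda,p\rangle,\qquad p\in L.$$

Suppose now that $L\ne\{0\}$ and $\gamma<1$. Define $\kappa$ by

$$-\kappa=\inf_{x\in\operatorname{ri}X^*}\ \min_{\xi\in B(a(x))}\ \max_{\lambda\in\Lambda}\ \langle\lambda,\Gamma\xi\rangle. \tag{3.5}$$

The sets $B(a(x))$ contain $0$ and are uniformly bounded, so $0\le\kappa<\infty$.

**II. Upper estimate.** Take $x\in\operatorname{ri}X^*$ and $\xi\in B(a(x))$. By Theorem 3.1 and (3.1), there are $p_\varepsilon\in P_\varepsilon(a(x))$ with $\varepsilon^{-\gamma}p_\varepsilon\to\Gamma\xi$. Let $d$ solve (3.3) for $p=\Gamma\xi$, and choose $d_\varepsilon\to d$ with $Ud_\varepsilon=\varepsilon^{-\gamma}p_\varepsilon$. Using (3.4) with $\eta_\varepsilon=\varepsilon^\gamma$, we get

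$$v(\varepsilon)\le v(0)+\varepsilon^\gamma\big((1-\theta)\varphi(\Gamma\xi)+\theta\,\nabla c\cdot(\bar x-x)+o(1)\big).$$

Since $\theta$, $\xi$ and $x$ are arbitrary, $\limsup\varepsilon^{-\gamma}(v(\varepsilon)-v(0))\le-\kappa$.

**III. Lower estimate.** Let $x_\varepsilon$ be optimal in (2.1), and fix $x^+\in\operatorname{ri}X^*$. For each $\lambda\in\Lambda$, convexity and (2.7) give

$$v(\varepsilon)-v(0)\ge\nabla c\cdot(x_\varepsilon-x^+)\ge\langle\lambda,u(x_\varepsilon)\rangle-\varepsilon\sum_{t\in A}\mu_t. \tag{3.6}$$

By Lemma 2.1(1) and Theorem 3.1, every sequence $\varepsilon\to0$ has a subsequence along which

$$x_\varepsilon\to x^0\in X^*,\qquad D_\varepsilon^{-1}u(x_\varepsilon)\to\xi, \tag{3.7}$$

and $(1-\theta)\xi\in B(a(x^\theta))$ for every $\theta\in(0,1)$. Note that $x^\theta\in\operatorname{ri}X^*$. Along this subsequence, (3.1) and (3.6) yield

$$\liminf\varepsilon^{-\gamma}(v(\varepsilon)-v(0))\ge\varphi(\Gamma\xi)\ge-\frac{\kappa}{1-\theta}.$$

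It remains to let $\theta\to0$. If instead $L=\{0\}$ or $\gamma=1$, the same reasoning gives $u(x_\varepsilon)=O(\varepsilon)$, and (3.6) still applies. We arrive at the following theorem.

**Theorem 3.2** [Shadow Price Formula] *Let Assumptions 2.1 and 2.2 hold. If $L\ne\{0\}$ and $\gamma<1$, then*

$$v(\varepsilon)=v(0)-\kappa\varepsilon^\gamma+o(\varepsilon^\gamma)$$

*with $\kappa$ given by (3.5). Otherwise $v(\varepsilon)=v(0)+O(\varepsilon)$.*

**Remark 3.1** Neither the solution nor the multiplier has to be unique, and no second order condition is imposed. The exponent $\gamma$ depends only on the constraint and cannot be increased. Indeed, strict solutions are interior points of $B(a(x))$ in $L^w$, so $\Gamma\xi\ne0$ for one of them. Adding to $c$ a linear form in $u(x)$ that is sufficiently negative at $\Gamma\xi$ leaves $X^*$ unchanged and makes $\kappa>0$.

**Example 3.1** Let $T=[-1,2]$, $c(x)=x_3$ and

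$$g(x,t)=t^4(t-1)^2+x_1(t+t^4-t^5)+x_2(t^2-4t^4+3t^5)+x_3t^3(t-1)^2.$$

The expansions of $g$ at $0$ and at $1$ begin with $x_1\tau+x_2\tau^2+x_3\tau^3$ and $x_1+x_2\tau$. Nonnegativity forces $x_1=0$, then $x_2=0$, then $x_3=0$. So $X=\{0\}$, $q(0)=3$, $q(1)=1$ and $a(0)=\mathbf 1$.

Take the weight $(1,\frac23,\frac13,\frac16,0)$ at $t=0$ and $(\frac23,\frac13,0)$ at $t=1$. The first sequence has two edges, so two different scales occur near one immobile point. The polynomials (3.2) are

$$1+\xi_1\tau+\xi_2\tau^2,\qquad \tau^2(\xi_2+\xi_3\tau+\tau^2),\qquad \xi_1+\xi_2\tau+\tau^2.$$

Thus $B(\mathbf 1)=\{\xi_1^2\le4\xi_2,\ \xi_3^2\le4\xi_2,\ \xi_2^2\le4\xi_1\}$. This set is bounded and $(1,1,0)$ is strict, so the weight is regular. Here $\varphi(\Gamma\xi)=\xi_3$, and Theorem 3.2 gives $v(\varepsilon)\sim-4\varepsilon^{1/6}$.

### 3.3 The leading term for linear objective functions

Theorem 3.2 does not identify the leading term when $\kappa=0$ or when Assumption 2.2 fails. For linear $c$ both cases are settled by working with the optimal set in place of $X$.

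If $f(x,\cdot)\equiv0$ for all $x\in X^*$, then $X_\varepsilon-x=\varepsilon(X_1-x)$ for such $x$ and $\varepsilon>0$, so $v$ is affine. Otherwise apply the construction of Section 2 to $Z=X^*$, and add to $J$ an index $0$ with

$$u_{00}(x)=v(0)-c(x),\qquad m_0=1,\qquad I_0=[0,\infty),\qquad a_0\equiv1. \tag{3.8}$$

Now $L$ is the range of the enlarged map $u$, and the new inequality in (2.4) is $p_{00}\ge-\varepsilon$.

Statements 2 and 3 of Lemma 2.1 remain true. Statement 1 remains true for optimal $x_\varepsilon$, because $u_{00}(x_\varepsilon)=v(0)-v(\varepsilon)\ge0$. In statement 3 the new inequality places $\bar x+\eta d$ in $X^*$, where $u=0$. Hence (2.5) holds and Theorem 3.1 applies. Put

$$\kappa_0=\sup_{x\in\operatorname{ri}X^*}\ \max_{\xi\in B(a(x))}\xi_{00}.$$

Lemma 2.1(1) and Theorem 3.1 give $\limsup\varepsilon^{-w_{00}}(v(0)-v(\varepsilon))\le\kappa_0/(1-\theta)$ for every $\theta\in(0,1)$.

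Conversely, take $x\in\operatorname{ri}X^*$, $\xi\in B(a(x))$, and $p_\varepsilon\in P_\varepsilon(a(x))$ with $D_\varepsilon^{-1}p_\varepsilon\to\xi$. Choose $y_\varepsilon\to x$ with $u(y_\varepsilon)=(1-\theta)p_\varepsilon$. The only zeros of $g(x,\cdot)$ are the points $t_j$, so $y_\varepsilon\in X_\varepsilon$ for small $\varepsilon$ by Lemma 2.1(2). The lower limit is therefore at least $(1-\theta)\xi_{00}$.

If $w_{00}<1$, a strict solution has $\xi_{00}>0$, so $\kappa_0>0$. If $w_{00}=1$ and $\kappa_0=0$, the convex nonincreasing function $v$ has zero right derivative at $0$ and is constant. This proves the next result.

**Theorem 3.3** *Let Assumption 2.1 hold and let $c$ be linear. If $f(x,\cdot)\equiv0$ for all $x\in X^*$, then $v$ is affine. Otherwise, for the limit system built from $Z=X^*$ and (3.8),*

$$v(\varepsilon)=v(0)-\kappa_0\varepsilon^{w_{00}}+o(\varepsilon^{w_{00}}),$$

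*and $\kappa_0>0$ unless $v$ is constant.*

**Example 3.2** Let $c(x)=x$ and $g(x,t)=xt^2+t^4$ on $[-1,1]$. For $Z=X^*=\{0\}$ the regular weight has $w_{00}=\frac12$ and $w_{1s}=1-s/4$. The limit system is $\xi_{00}\ge0$, $1-\xi_{00}\tau^2+\tau^4\ge0$, so $v(\varepsilon)\sim-2\sqrt\varepsilon$. For $Z=X$, however, $L=\{0\}$. Thus Assumption 2.2 cannot be dropped from Theorem 3.2.

### 3.4 Problems with one immobile point

We return to convex $c$ and $Z=X$. Let Assumption 2.2 hold, let $t_1$ be the only immobile point, and let $k=n-\dim X\ge1$. We omit the index $j$ and write $m=q+1$.

Let $S$ be the set of orders of vanishing at $0$ of the nonzero polynomials in $L$. Equivalently, $S$ consists of those $s\le q$ for which $\nabla_xf^{(s)}(t_1)$ is not in the span of the gradients of lower order. Then $|S|=k$. Put $\sigma=\max S$.

Every nonzero $p\in L$ must change sign at $0$ within $I_1$. Otherwise a small multiple of $p$ or $-p$ would belong to $P_0(1)$, contrary to (2.5). So $t_1$ is an interior point, $S$ consists of odd numbers, and $k\le m/2$.

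For the weight $w_s=1-s/m$ we have $L^w=\operatorname{span}\{\tau^s:s\in S\}$. Its elements are odd, so

$$B(a)=\{\xi\in L^w:\ |\xi(\tau)|\le1+a\tau^m,\ \tau\in\mathbb R\}. \tag{3.9}$$

This set is bounded and $0$ is strict. Hence the weight is regular and $\gamma=1-\sigma/m$.

#### 3.4.1 The explicit shadow price

**I. An extremal problem.** Let $\xi$ minimize the coefficient $\xi_\sigma$ on $B(1)$. Denote the minimum by $-M<0$ and put $\Pi=1+\xi+\tau^m\ge0$. This problem satisfies the Slater condition, and its constraints with large $|\tau|$ are inactive near $\xi$. So there are zeros $\tau_i$ of $\Pi$ and numbers $\omega_i>0$ with

$$\sum_i\omega_i\tau_i^s=0\quad(s\in S,\ s<\sigma),\qquad\sum_i\omega_i\tau_i^\sigma=1. \tag{3.10}$$

Since $\Pi(\tau)+\Pi(-\tau)>0$, the numbers $|\tau_i|$ are positive and distinct. We list them in increasing order.

Recall that $\det(y_i^{s_l})>0$ for increasing positive nodes $y_i$ and increasing exponents $s_l$. With fewer than $k$ points, the homogeneous equations in (3.10) would force $\omega=0$. So there are at least $k$ points.

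To bound their number from above, apply Descartes' rule of signs to $\Pi(\tau)$ and $\Pi(-\tau)$ together. The first and the last pair of consecutive nonzero terms have exponents of opposite parity, and each gives one sign change in total. Each of the at most $k-1$ other pairs gives at most two. So $\Pi$ has at most $2k$ real zeros counted with multiplicity. As $\Pi\ge0$, it has exactly $k$ real zeros, all double.

By complementarity every minimizer gives the same zeros. Since the matrix $(\tau_i^s)_{s\in S}$ is nonsingular, the minimizer is unique.

Cramer's rule, applied to the unknowns $\omega_i\operatorname{sgn}\tau_i$, shows that the solution of (3.10) is positive exactly when

$$\operatorname{sgn}\tau_i=(-1)^{k-i},\qquad i=1,\dots,k. \tag{3.11}$$

So the minimizer satisfies (3.11). Conversely, any $\xi\in B(1)$ for which $1+\xi+\tau^m$ has $k$ zeros with these signs is the minimizer.

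Finally, $\sum_i\omega_i\big(m\Pi(\tau_i)-\tau_i\Pi'(\tau_i)\big)=0$. Together with (3.10), this gives

$$\sum_i\omega_i=\gamma M. \tag{3.12}$$

**II. The case $k=m/2$.** Here $S=\{1,3,\dots,q\}$. Put

$$H(\tau)=\prod_{l=1}^{k}\big(\tau-e^{\mathrm i\pi(2l-1)/m}\big).$$

Up to a rotation of the variable and a constant factor, this is the Butterworth polynomial [5]. For real $\tau$ we have $|H|^2=1+\tau^m$ and $H(-\tau)=(-1)^k\overline{H(\tau)}$. Hence

$$\xi=\operatorname{Im}H^2=(1+\tau^m)\sin(2\arg H)$$

is an odd polynomial belonging to $B(1)$.

On $(0,\infty)$ the function $2\arg H$ increases from $-k\pi$ to $0$. Its sine therefore takes the values $\pm1$ alternately at $k$ points, ending with $-1$. This gives $k$ zeros of $1+\xi+\tau^m$ satisfying (3.11), so $\xi$ is the minimizer. Reading off its highest coefficient, we obtain

$$\Pi=(\operatorname{Re}H+\operatorname{Im}H)^2,\qquad M=2\sum_{l=1}^k\sin\frac{(2l-1)\pi}{m}=\frac{2}{\sin(\pi/m)}. \tag{3.13}$$

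**III. The constant $\kappa$.** The gradients $\nabla_xf^{(s)}(t_1)$, $s\in S$, form a basis of the span of all those with $s\le q$. So in (2.6) we may restrict attention to multipliers with $\lambda_s=0$ for $s\notin S$. For these, $\langle\lambda,\Gamma\xi\rangle=\sigma!\,\lambda_\sigma\xi_\sigma$.

The values $\lambda_\sigma$ fill a compact interval, since $\Lambda$ is polyhedral and $\varphi$ is finite. Let $\lambda^*$ be the point of this interval nearest to zero, and put

$$a^*=\max_{x\in X^*}a(x)=\max_{x\in X^*}\frac{|f^{(q+1)}(x,t_1)|}{(q+1)!}.$$

Rescaling $\tau$ in (3.9) shows that on $B(a)$ the coefficient $\xi_\sigma$ fills the interval $[-Ma^{\sigma/m},Ma^{\sigma/m}]$. Substituting this into (3.5) yields the following theorem.

**Theorem 3.4** [Explicit Shadow Price] *Let Assumptions 2.1 and 2.2 hold. Suppose that there is exactly one immobile point, of order $q=m-1$, and that $k=n-\dim X\ge1$. Then*

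$$v(\varepsilon)=v(0)-\sigma!\,M\,|\lambda^*|\,(a^*)^{\sigma/m}\,\varepsilon^{1-\sigma/m}+o(\varepsilon^{1-\sigma/m}),$$

*where $M$ depends only on $m$ and $S$. If $k=(q+1)/2$, this is formula (1.1).*

#### 3.4.2 Splitting of the immobile point

Suppose in addition that $\lambda^*\ne0$, and put

$$\rho=\operatorname{sgn}(\lambda^*)\,(\varepsilon/a^*)^{1/m}.$$

Let $x_\varepsilon$ be any optimal solution of (2.1) with $\varepsilon>0$. This problem satisfies the Slater condition. So there are classical multipliers $\nu_t\ge0$, supported on finitely many points with $f(x_\varepsilon,t)=\varepsilon$, such that

$$\nabla c(x_\varepsilon)\cdot d=\sum_t\nu_tG(d,t),\qquad d\in\mathbb R^n. \tag{3.14}$$

**I. Location of the active points.** Along a subsequence as in (3.7), the functions $1+\varepsilon^{-1}g(x_\varepsilon,t_1+\varepsilon^{1/m}\tau)$ converge to $1+\xi(\tau)+a(x^0)\tau^m$. This limit is nonnegative, so $|\xi_\sigma|\le Ma(x^0)^{\sigma/m}$.

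On the other hand, (3.6) and Theorem 3.4 give $\lambda^*\xi_\sigma\le-M|\lambda^*|(a^*)^{\sigma/m}$. Hence $a(x^0)=a^*$ and $\xi$ is extremal. Since the extremal polynomial is unique, we conclude that $a(x_\varepsilon)\to a^*$ and

$$1+\varepsilon^{-1}g(x_\varepsilon,t_1+\rho\tau)\to\Pi(\tau) \tag{3.15}$$

as $\varepsilon\to0$. By (2.3) the convergence holds in $C^2$ on bounded intervals.

Choose $\delta>0$ such that $r(x_\varepsilon,h)\ge a^*/2$ for $|h|\le\delta$ and small $\varepsilon$. Since $u_s(x_\varepsilon)=O(|\rho|^{m-s})$, there is $R$ such that $g(x_\varepsilon,t_1+h)>0$ for $R|\rho|\le|h|\le\delta$.

For $|\tau|\le R$ the left side of (3.15) can vanish only near the points $\tau_i$. Near each of them it is nonnegative and strictly convex, so it has at most one zero. Thus the active points within distance $\delta$ of $t_1$ have the form $t_1+\rho(\tau_i+o(1))$, with at most one for each $i$. Denote their multipliers by $\nu_i$, and set $\nu_i=0$ if the $i$-th point is absent.

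**II. The multipliers.** Taking $d=\bar x-x_\varepsilon$ in (3.14) shows that $\sum_t\nu_t(g(\bar x,t)+\varepsilon)$ is bounded. Hence the multipliers with $|t-t_1|>\delta$ have bounded sum.

For $s\in S$ choose $d$ with $G(d,t_1+h)=h^s(1+O(h))$. Substituting it into (3.14) and multiplying by $\rho^{\sigma-s}$, we obtain

$$\sum_{i=1}^k\nu_i\rho^\sigma\big(\tau_i^s+o(1)\big)=O(|\rho|^{\sigma-s}),\qquad s\in S.$$

The matrix $(\tau_i^s)$ is nonsingular. Comparison with (3.10) gives $\nu_i\rho^\sigma=\Theta_\varepsilon\omega_i+o(1)$ for some bounded numbers $\Theta_\varepsilon$.

To find $\Theta_\varepsilon$, note that (3.14) implies $v(\varepsilon')\ge v(\varepsilon)-(\varepsilon'-\varepsilon)\sum_t\nu_t$. Put $\varepsilon'=(1\pm\theta)\varepsilon$, use Theorem 3.4, and let $\theta\to0$. This gives $\sum_t\nu_t\sim\gamma\kappa\varepsilon^{\gamma-1}$, and hence

$$\rho^\sigma\sum_{i=1}^k\nu_i\to\sigma!\,\lambda^*\gamma M.$$

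By (3.12), $\Theta_\varepsilon\to\sigma!\lambda^*\ne0$. In particular all $\nu_i$ are positive for small $\varepsilon$, and none of the $k$ points is absent. We have established the following.

**Theorem 3.5** [Splitting Law] *Under the hypotheses of Theorem 3.4, let $\lambda^*\ne0$. There is $\delta>0$ such that, for small $\varepsilon>0$, every optimal solution of (2.1) has exactly $k$ active points within distance $\delta$ of $t_1$. These points and their classical multipliers satisfy*

$$t_i(\varepsilon)=t_1+\rho\,(\tau_i+o(1)),\qquad \nu_i\sim\sigma!\,\lambda^*\omega_i\,\rho^{-\sigma},\qquad i=1,\dots,k.$$

*Ordered by their distance from $t_1$, the points lie on alternate sides of it. Moreover,*

$$\lambda^*=\lim_{\varepsilon\to0}\frac1{\sigma!}\sum_{i=1}^k\nu_i\,\big(t_i(\varepsilon)-t_1\big)^\sigma .$$

*If $k=(q+1)/2$, the numbers $\tau_i$ are the roots of $\operatorname{Re}H+\operatorname{Im}H$.*

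For $k=(q+1)/2$ the first cases are as follows.

| $q$ | $M$ | $\operatorname{Re}H+\operatorname{Im}H$ | $\tau_1,\dots,\tau_k$ |
|---|---|---|---|
| 1 | $2$ | $\tau-1$ | $1$ |
| 3 | $2\sqrt2$ | $\tau^2-\sqrt2\,\tau-1$ | $\frac{\sqrt2-\sqrt6}2,\ \frac{\sqrt2+\sqrt6}2$ |
| 5 | $4$ | $\tau^3-2\tau^2-2\tau+1$ | $\frac{3-\sqrt5}2,\ -1,\ \frac{3+\sqrt5}2$ |

**Example 3.3** Consider Example 3.2 of [7], in which $T=[-1,2]$ and

$$c(x)=-4x_1+x_2+3x_3+\tfrac12|x|^2,\qquad f(x,t)=-t^2x_1+tx_2+x_3\sin t.$$

The solution is $(4,1,-1)$. The only immobile point is $0$, with $q=1$, and the multiplier of $f^{(1)}$ is $\lambda^*=-2$. Since $a^*=4$, we get $v(\varepsilon)=-9-8\sqrt\varepsilon+o(\sqrt\varepsilon)$. The active point moves to $-\sqrt\varepsilon/2+o(\sqrt\varepsilon)$, and its classical multiplier is equivalent to $4/\sqrt\varepsilon$.

## 4 Comparison with other sensitivity results for SIP problems

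Three groups of known results bear on the function $v$.

*First order theory.* Under the Slater condition, the derivative $v'(0+)$ is given by a minimax formula over solutions and classical multipliers [4]. That formula is the model for (3.5). When $\gamma<1$ and $\kappa>0$, however, $v'(0+)=-\infty$ and no classical multipliers exist.

*Second order theory.* The closest earlier results known to us are the expansions $v(\varepsilon)=v(0)+C\sqrt\varepsilon+o(\sqrt\varepsilon)$ for problems without Lagrange multipliers, presented by Bonnans and Shapiro [4, Section 4.8]. They are proved under directional regularity and second order conditions. The case $q=1$ of (1.1) is of this kind, and we do not claim the square root behaviour as new. Such expansions cannot describe a leading term with any other exponent, as in Example 3.1 or in (1.1) with $q\ge3$.

*Error bounds.* Hölder error bounds are known for linear matrix inequalities without strict feasibility [12, 11] and for parametric polynomial systems [10]. Their relation to the stability of convex SIP problems is studied in [9]. Such bounds yield estimates $v(0)-v(\varepsilon)\le C\varepsilon^\alpha$, but they do not identify the limiting coefficient or the active points.

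The coefficient carries information that the exponent and the highest multiplier do not. To see this, minimize $x_2$ under each of the constraints

$$t^4+x_2t^3\ge-\varepsilon\qquad\text{and}\qquad t^4+x_2t^3+x_1t\ge-\varepsilon,\qquad t\in[-1,1],$$

where $x_2$ is the only variable in the first problem. Both problems have $q=3$, $\gamma=1/4$, $a^*=1$ and $\lambda^*=1/6$. In the first,

$$\kappa=\min_{\tau>0}\frac{1+\tau^4}{\tau^3}=\frac{4}{3^{3/4}}\approx1.75,$$

and there is one active point. In the second, $\kappa=2\sqrt2\approx2.83$ and there are two. The variable $x_1$ has zero cost and moves only by $O(\varepsilon^{3/4})$, yet it changes the leading term.

Several of our tools are classical. Newton polygons and initial subspaces are standard; their use for semidefinite constraints depending on a small parameter is developed in [2]. Solving a weighted extremal problem by factoring the weight, as in (3.13), goes back to Chebyshev, Markov and Bernstein (see [1]). What is new here, to our knowledge, is that the limit system governs the relaxed SIP problem, together with the resulting formulas for the value, the active points and the multipliers.

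## 5 Conclusion

Under Assumptions 2.1 and 2.2, the multipliers of the Explicit Optimality Criterion are shadow prices at a fractional scale. Theorem 3.2 makes this precise for any number of immobile points. For linear objective functions, Theorem 3.3 gives the leading term under Assumption 2.1 alone. For one immobile point, only the highest essential multiplier enters the formula. If it cannot vanish, it is the limit of a moment of unbounded classical multipliers, carried by as many points as the codimension of the feasible set.

The results have three limitations. The constraint must be affine in $x$, as it is in the criterion of [7]. For a nonlinear objective function with $\kappa=0$, we obtain only $v(\varepsilon)=v(0)+o(\varepsilon^\gamma)$. Finally, the splitting law is proved for one immobile point. With several points the limit problem may have many solutions, and we leave open how the active points are then selected.
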